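# Cube-Root Iteration Bounds for Primal-Dual Interior-Point Algorithms on Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this note we study quadratic programs with box constraints whose Hessian is a symmetric M-matrix, as in discretized obstacle problems. For the five-point Laplacian of order $n$ we construct a rough obstacle on which feasible primal-dual Newton methods, started at a given central point, need $\Omega((n/\ln n)^{1/3})$ iterations to reduce the duality gap tenfold. For the three-point Laplacian they need $\Omega(n^{1/3})$. No neighborhood of the central path is imposed. We assume that the gap grows by at most a factor $n$, and that each step either aims at a barrier parameter a fixed fraction below the initial one, or has bounded target, length at most one and bounded slack growth. Conversely, we give a method of this class that, from a nearly central point, reduces the gap by a factor $\epsilon$ in $O(n^{1/3}\ln(1/\epsilon))$ iterations for every symmetric M-matrix. This extends a bound of Vladu from one obstacle to two. A second example shows that both factors are needed by Newton methods that stay in a narrow neighborhood of the path.

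## 1. Interior-Point Algorithms for Obstacle Problems

Interior-point algorithms for convex quadratic programming usually take far fewer iterations than their theory allows. Pardalos, Han and Ye [6] gave an early large-scale demonstration with **PRA**, a potential reduction algorithm derived from [4]. Their best theoretical bound grows like $\sqrt n$. Yet they solved obstacle problems with $10{,}000$ to $490{,}000$ variables in 15 to 28 iterations. We ask how far the structure of these problems allows the theoretical bound to be improved.

The problem is
$$\min\ f(x)=\tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad l\le x\le u, \tag{1.1}$$
where $Q$ is a *Stieltjes matrix* (a symmetric M-matrix), that is, positive definite with nonpositive off-diagonal entries. Such a matrix has a nonnegative inverse. The obstacle problems of [6] use the five-point matrix of an $m\times m$ grid, $n=m^2$, with entries $4$ on the diagonal and $-1$ between neighbors. Its one-dimensional analogue is the three-point matrix $\mathrm{tridiag}(-1,2,-1)$.

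Products, quotients, logarithms and inequalities of vectors are taken componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. The slacks are $p=x-l$ and $\bar p=u-x$, and their multipliers are $s$ and $\bar s$. Put $z=(p,\bar p)$ and $\lambda=(s,\bar s)$. We also allow the one-sided problem $u=+\infty$, in which the barred quantities are absent. An *interior point* satisfies $z,\lambda>0$ and
$$Qx+c=s-\bar s. \tag{1.2}$$
Its duality gap is $\delta=z^T\lambda$, and $\mu$ denotes the average of the products $z_i\lambda_i$. Any two solutions of (1.2) satisfy
$$(z-z')^T(\lambda-\lambda')=(x-x')^TQ(x-x')\ge0. \tag{1.3}$$

For each $w>0$ there is exactly one interior point $z(w),\lambda(w)$ with $z\lambda=w$, and it depends smoothly on $w$. The points with $w=\nu e$ form the central path. The Newton direction toward a target $w$ is given by
$$\lambda\Delta z+z\Delta\lambda=w-z\lambda,\qquad \Delta z=(\Delta x,-\Delta x),\qquad Q\Delta x=\Delta s-\Delta\bar s. \tag{1.4}$$
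If the target of the lower bounds is $\gamma e$, a step of length $\alpha$ leads to $p',s'$ with
$$\frac{p'_i}{p_i}+\frac{s'_i}{s_i}=2-\alpha+\frac{\alpha\gamma}{p_is_i}. \tag{1.5}$$
**PRA** uses $w=(\delta/\rho)e$. In [6] it is run with $\rho=n^{3/2}$ and steps 99% of the way to the boundary.

The closest earlier work is that of Vladu [9], who proved an $O(n^{1/3}\log(1/\epsilon))$ iteration bound for the one-sided problem, with the size of the data entering the logarithm. Todd and Ye [8] proved an $\Omega(n^{1/3})$ lower bound for long-step primal-dual methods in linear programming. We adopt their formulation, which counts the iterations needed to reduce the gap by a constant factor. Their examples do not transfer to (1.1), since a linear program over a box is separable.

We know of no earlier lower bound of this kind for Stieltjes matrices. Section 2 proves one for the matrix used in [6]. Section 3 proves an $n^{1/3}$ upper bound for box constraints, and Section 4 treats the dependence on $\epsilon$.

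## 2. Lower Bounds for the Discrete Laplacian

Fix $\theta\in(0,\frac12]$. Consider a finite or infinite sequence of interior points that starts at the central point with $\mu_0=1$. Step $k$ is a Newton step of length $\alpha_k>0$ whose target for the lower bounds is $\gamma_ke$, with $\gamma_k\ge0$. The targets for the upper bounds are arbitrary. We call the run *$\theta$-admissible* if $\mu_k\le n$ for all $k$ and each step satisfies at least one of the following conditions:

- **(L)** $\gamma_k\le1-\theta$, with any step length;
- **(C)** $\gamma_k\le2$, $\alpha_k\le1$ and $p^{k+1}\le p^k/\theta$.

Condition (L) describes long steps, and (C) admits short steps and centering steps. For example, suppose that a method never increases the gap, uses $\gamma_k\le\mu_k$ and $\alpha_k\le1$, and keeps $z\lambda\ge\theta'\mu e$. By (1.5) it satisfies (C) with $1/\theta=2+1/\theta'$. The parameters may be chosen with full knowledge of the problem.

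**Theorem 2.1.** *For every $\theta\in(0,\frac12]$ there is an $A>0$ such that the following holds for all large $n=m^2$. If $Q$ is the five-point matrix, there are $c,l,u$, with entries between $0$ and $n^{10}$, for which every $\theta$-admissible run has*
$$\delta^k>\delta^0/10\qquad\text{for all } k\le A\,(n/\ln n)^{1/3}.$$
*If $Q$ is the three-point matrix of any large order $n$, the same holds for all $k\le A\,n^{1/3}$. Both statements remain true with $u=+\infty$.*

This applies to the iteration of **PRA** from the central point in two ways.

- Let $\rho\ge4n$, and let the steps not increase the potential $\rho\ln\delta-\sum\ln(z_i\lambda_i)$. The potential is at least $(\rho-2n)\ln\delta+2n\ln 2n$, with equality at the start. Hence $\mu_k\le1$, and (L) holds with $\theta=\frac12$.
- Let $\rho=n^{3/2}$, with any step rule. Then (L) holds with $\theta=\frac12$ while $\mu_k\le\sqrt n/4$. The bound therefore applies unless the gap first grows by a factor $\sqrt n/4$.

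For the proof we cut the grid into $K$ nearly independent cells. In every cell the membrane descends while keeping its shape, and all cells descend together. Each cell contains one spike, and the spikes have slightly different heights. A spike has almost no effect on the Newton direction until the membrane is very close to it, so each step is stopped by one of the next few spikes.

### 2.1. The problem

We use the following maximum principle. Let $B$ be a Stieltjes matrix and $y>0$. If $v_i/y_i$ attains its minimum $M$ at $i$, then $v-My$ is nonnegative and vanishes at $i$, so
$$(Bv)_i\le M(By)_i. \tag{2.1}$$
The reverse inequality holds at a maximum.

For an even integer $d$, delete the grid lines whose index is a multiple of $d$. Call each remaining complete square of side $d-1$ a *cell*. In one dimension the cells are intervals of $d-1$ nodes. All other nodes form the *wall*. Let $K$ be the number of cells.

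Different cells are not adjacent, and all have the same principal submatrix $B$, of order $b$. Let $o$ be the middle node of a cell, $e_o$ the corresponding unit vector, and $G=B^{-1}$. Let $y>0$ minimize $\frac12y^TBy-\sum\ln y_i$. This is the scaling vector of $B$ (see [3]), characterized by $By=e/y$. Put $a^2=y_o^2/G_{oo}$. By the maximum principle, $G_{io}/y_i$ is largest at $i=o$. Hence
$$0\le Ge_o\le (y_o/a^2)\,y. \tag{2.2}$$

**Lemma 2.2.** *For large $n$ one can choose $d$ so that $b\ge100$, $Kb\ge0.9n$ and $a^2\ge40000K^2/\theta^3$, with $K=\Omega((n/\ln n)^{1/3})$ for the five-point matrix and $K=\Omega(n^{1/3})$ for the three-point matrix. The implied constants depend only on $\theta$.*

*Proof.* The smallest eigenvalue $\beta$ of $B$ is at most $2\pi^2/d^2$. Its eigenvector $\varphi$ is a sine or a product of sines, with $0<\varphi\le e$ and $\varphi_o=1$. At an index where $y_i/\varphi_i$ attains its minimum $M$, (2.1) gives $1=y_i(By)_i\le M^2\beta\varphi_i^2$. Thus $y_o^2\ge M^2\ge d^2/(2\pi^2)$.

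In one dimension $G_{oo}=d/4$ and $K=\lfloor n/d\rfloor$. We take $d$ near $Cn^{2/3}$, with $C=C(\theta)$ large.

In two dimensions the eigenvalues of $B$ are at least $4(i^2+j^2)/d^2$ for $1\le i,j<d$. The orthonormal sine eigenvectors have entries of size at most $2/d$. Hence
$$G_{oo}\le\sum_{i,j}(i^2+j^2)^{-1}\le2(1+\ln d).$$
Here $K=\lfloor m/d\rfloor^2$, and we take $d$ near $Cn^{1/3}(\ln n)^{1/6}$.

In both cases the required inequality for $a^2$ holds, $b\to\infty$ and $Kb/n\to1$. ∎

Set
$$h=\frac{\theta}{4K},\qquad \omega=\frac h{25},\qquad t_j=1-jh\quad(0\le j\le K).$$
Then $t_j\ge1-\theta/4\ge\frac78$, and Lemma 2.2 gives
$$a^2\ge\frac{96}{\theta h\omega}. \tag{2.3}$$
The lower obstacle $l$ equals $t_jy_o$ at the middle node of cell $j$, for $1\le j\le K$, and is zero elsewhere. The vector $c$ is zero in the cells and $n^{10}$ on the wall. The upper obstacle is $u=n^{10}e$ or $u=+\infty$.

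We first check that the wall and the upper obstacle have a negligible effect. The eigenvalues of $Q$ and $B$ are at least $n^{-2}$. Since $y^TBy=b$, we have $\|y\|^2\le n^3$, and therefore $f(l)\le2n^4$.

Consider an interior point with $\delta\le2n^2$. By convexity, $f(x)-f(l)\le(s-\bar s)^Tp\le\delta$, so $f(x)\le4n^4$. Both terms of $f(x)$ are nonnegative. Hence $x_i\le4n^{-6}$ on the wall, and $\|x\|^2\le8n^6$. The latter gives $\bar s_i\le\delta/\bar p_i\le4n^{-8}$.

Restricted to one cell, (1.2) therefore reads $Bx=s+g$ with $\|g\|_\infty\le20n^{-6}$. Also $Ge\le\|y\|_\infty G(e/y)\le n^{3/2}y$ and $\omega\ge\theta/(100n)$. For large $n$ we obtain
$$Bx=s+g,\qquad |Gg|\le(\omega/4)\,y. \tag{2.4}$$
By (1.3) the gap is convex along each step. So (2.4) holds on the whole polygonal path of an admissible run.

### 2.2. The shape of the membrane

Given a number $\tau>0$, define for the nodes of a cell
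$$\xi_i=\frac{x_i}{\tau y_i},\qquad W_i=\frac{p_is_i}{\tau^2}.$$
Note that $p_i=x_i$ for $i\ne o$.

**Lemma 2.3.** *Suppose that an interior point satisfies (2.4) in cell $j$, that $t_j+h\le\tau\le2$, and that in this cell*
$$|W_i-1|\le\omega\quad(i\neq o),\qquad W_o\le12/\theta. \tag{2.5}$$
*Then $|\xi_i-1|\le2\omega$ at every node of the cell. Consequently*
$$|p_o/y_o-(\tau-t_j)|\le4\omega\qquad\text{and}\qquad p_o/y_o\ge h/2. \tag{2.6}$$

*Proof.* Let $v=x-Gg+(\tau/y_o)Ge_o$. Then $Bv=s+(\tau/y_o)e_o$, and $|v-x|\le\omega\tau y$ by (2.2)–(2.4). Let $v_i/(\tau y_i)$ attain its minimum $M$ at $i$. By (2.1),
$$0<(Bv)_i\le M\tau/y_i.$$
If $i=o$, this gives $M\ge1$. Otherwise it gives $1-\omega\le W_i\le\xi_iM\le(M+\omega)M$, so $M\ge1-\omega$. Thus $\xi\ge(1-2\omega)e$.

It follows that $p_o/y_o=\tau\xi_o-t_j\ge h-4\omega\ge h/2$. Hence
$$s_o=\frac{\tau^2W_o}{p_o}\le\frac{48}{\theta h}\cdot\frac{\tau}{y_o}.$$

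Now let $v=x-Gg-s_oGe_o$. Again $|v-x|\le\omega\tau y$ by (2.2)–(2.4), and $Bv=s-s_oe_o$. Suppose that $v_i/(\tau y_i)$ attains a maximum $M>1+\omega$ at $i$. Then $(Bv)_i\ge M\tau/y_i>0$, so $i\ne o$ and
$$W_i\ge\xi_iM\ge(M-\omega)M>1+\omega.$$
This contradicts (2.5). Thus $\xi\le(1+2\omega)e$. ∎

### 2.3. Proof of Theorem 2.1

We compare the run with Newton's method for the scalar equation $\tau^2=\gamma$, using the same targets and step lengths:
$$\tau_0=1,\qquad \tau_{k+1}=\tau_k+\alpha_k\frac{\gamma_k-\tau_k^2}{2\tau_k}.$$
We prove the following statement by induction for $k\le K/6$.

> $P(k)$: We have $t_{3k}\le\tau_k\le2$. With $\tau=\tau_k$, iterate $k$ satisfies $|W_i-1|\le40k\omega^2$ for $i\ne o$, and $W_o\le6/\theta$, in every cell $j>3k$.

In this range $40k\omega^2\le\omega/2$. Summing over the cells $j>3k$, we see that $P(k)$ implies
$$\delta^k\ge\tfrac K2(b-1)(1-\omega)\left(\tfrac78\right)^2>\tfrac n5\ge\delta^0/10.$$
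So the induction, together with Lemma 2.2, proves the theorem.

$P(0)$ holds because all $W_i=1$ at the start. Assume $P(k)$, with $k+1\le K/6$. Write $\tau=\tau_k$ and $\gamma=\gamma_k$. Use primes for the point reached by a partial step $\alpha\in[0,\alpha_k]$, with $\tau'=\tau+\alpha(\gamma-\tau^2)/(2\tau)$.

**Claim.** *If $j>3k$ and $\tau'\ge t_j+h$, then $\tau'\le 2$ and, in cell $j$,*
$$|W'_i-1|\le40(k+1)\omega^2\quad(i\ne o),\qquad W'_o\le6/\theta. \tag{2.7}$$

We first show that $\alpha\le2$ and $\tau'\le2$. Under (L), $\gamma<(1-\theta/4)^2\le\tau^2$. So $\tau'$ decreases with $\alpha$, and at $\alpha=2$ it would equal $\gamma/\tau<1-\theta/4<t_j+h$. Under (C), $\alpha\le1$, and $\tau'$ lies between $\tau$ and $(\tau+\gamma/\tau)/2\le2$.

Put $\kappa=\alpha\gamma/(\tau\tau')$. Then $2-\kappa=(2-\alpha)\tau/\tau'$, so $0\le\kappa\le2$. For a node of the cell, omit the index and set
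$$X=\frac{p'/\tau'}{p/\tau},\qquad S=\frac{s'/\tau'}{s/\tau}.$$
Equation (1.5) becomes $X+S=2-\kappa+\kappa/W$. Since $W'=WXS$, we obtain
$$W'-1=(1-\kappa)(W-1)+W(X-1)(S-1), \tag{2.8}$$
$$W'=WX(2-X)+\kappa X(1-W)\le W+\kappa X(1-W). \tag{2.9}$$

The bounds (2.7) hold at $\alpha=0$ and are strictly stronger than (2.5). The condition $\tau'\ge t_j+h$ holds for all smaller $\alpha$ as well. By continuity it therefore suffices to derive (2.7) under the assumption that the primed point satisfies (2.5). Lemma 2.3 then applies to both points.

For $i\ne o$ we have $X=\xi'_i/\xi_i$. Hence $|X-1|\le5\omega$ and
$$W|S-1|\le W|X-1|+\kappa|W-1|\le8\omega.$$
By (2.8), $|W'-1|\le|W-1|+40\omega^2$, as required.

For $i=o$ we show that $X\le3/\theta$. Under (C) this follows from $p'\le p/\theta$ and $\tau/\tau'\le3$. Under (L) we have $\tau'\le\tau$, and $\xi_o-t_j/\tau\ge h/4$ by (2.6). So
$$X=\frac{\xi'_o-t_j/\tau'}{\xi_o-t_j/\tau}\le1+\frac{4\omega}{h/4}\le2.$$
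Now (2.9) gives $W'\le W$ if $W\ge1$, and $W'\le\max\{1,2X\}\le6/\theta$ if $W<1$. This proves the Claim.

It remains to show that the step is blocked. Suppose that $\tau_{k+1}\le t_{3k+3}$, and consider cell $j=3k+2$. During the step $\tau'$ decreases through the values $t_j+2h$, $t_j+h$ and $t_j-h$. The quantity
$$p'_o/y_o-(\tau'-t_j)$$
is an affine function of $\tau'$. By the Claim and (2.6), its absolute value is at most $4\omega$ at the first two values. At the third it is therefore at most $2\cdot4\omega+3\cdot4\omega<h$. This makes $p'_o$ negative, contradicting feasibility.

Hence $\tau_{k+1}>t_{3k+3}$. The Claim applies with $\alpha=\alpha_k$ to every cell $j>3k+3$, and gives $P(k+1)$. ∎

## 3. A Matching Algorithm for Box Constraints

Vladu's analysis [9] rests on two facts. All slacks move in the same direction along the central path, and the derivative of an energy contains the sum of the cubes of their relative velocities. With two obstacles, lower and upper slacks move in opposite directions, and the cubes can cancel. We deal with this by reducing the two barrier parameters alternately and by bounding the negative cubes with a second energy.

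Write $w(\nu,\bar\nu)=(\nu e,\bar\nu e)$. An interior point is *close* to $w$ if $\|z\lambda/w-e\|\le\eta$, where $\eta\le\frac14$ is an absolute constant fixed in Lemma 3.2. For a finite box, the midpoint with suitable large multipliers is close to a multiple of $e$. The step rule below is the adaptive rule of Jarre and Saunders [2].

**Algorithm ATA** (alternating targets)

```
Given an interior point close to w(ν0, ν0), set ν = ν̄ = ν0;
while ν > ε ν0 / 2 do
begin
    ν_end = ν / 2;
    while ν > ν_end do
    begin
        Find the least ν' in [ν_end, ν] for which the full Newton step
          toward w(ν', ν̄) gives an interior point close to w(ν', ν̄);
        Take this step and set ν = ν';
    end;
    If there are upper bounds, halve ν̄ in the same way, with ν fixed;
end.
```

The Newton direction is affine in $\nu'$, so an iteration needs two solves with one Stieltjes matrix. Closeness is then a polynomial inequality of bounded degree in $\nu'$, and nonnegativity gives linear inequalities. We call the halving of one parameter a *stage*.

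**Theorem 3.1.** *Let $Q$ be a Stieltjes matrix and $0<\epsilon\le\frac12$. From a point close to a multiple of $e$,* **ATA** *reaches $\delta\le\epsilon\delta^0$ in $O(n^{1/3}\ln(1/\epsilon))$ iterations. The implied constant is absolute.*

By (1.5), a run of **ATA** from the central point with $\nu_0=1$ is $\frac13$-admissible. Thus, over problems (1.1), the best $\frac13$-admissible runs need $\Theta(n^{1/3})$ iterations in the worst case to reduce the gap tenfold.

As in [7], we bound the number of steps by an integral along the path. We begin with a standard estimate. Suppose that $\max w\le4\min w$ and $\sum w_iv_iv'_i\ge0$. Expanding $\sum w_i(v_i+v'_i)^2$ gives
$$\|v\|,\ \|v'\|\le2\|v+v'\|. \tag{3.1}$$
By (1.3), this applies to the differentials of $\ln z(w)$ and $\ln\lambda(w)$, whose sum is $d\ln w$. If $w$ and $w'$ both satisfy the ratio condition, integration along the segment from $\ln w$ to $\ln w'$ yields
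$$\|\ln z(w')-\ln z(w)\|,\ \|\ln\lambda(w')-\ln\lambda(w)\|\le2\|\ln w'-\ln w\|. \tag{3.2}$$

**Lemma 3.2.** *The following holds for a sufficiently small absolute constant $\eta$. Let $w,w'$ be targets of one stage with*
$$\|\ln z(w')-\ln z(w)\|_4+\|\ln w'-\ln w\|_4\le\eta.$$
*From any point close to $w$, the full Newton step toward $w'$ gives an interior point close to $w'$.*

*Proof.* Let $(z,\lambda)$ be the current point. Its products differ by a factor of at most 4. Put $v=z(w')/z-e$ and $v'=\lambda(w')/\lambda-e$. By (3.2) and the hypothesis, both have 4-norm $O(\eta)$.

Write $\Delta z/z=v+\tilde v$ and $\Delta\lambda/\lambda=v'+\tilde v'$. Equation (1.4) gives $\tilde v+\tilde v'=vv'$. Inequality (1.3), applied to the Newton point and the point $z(w'),\lambda(w')$, gives $\sum z_i\lambda_i\tilde v_i\tilde v'_i\ge0$. By (3.1), $\|\tilde v\|$ and $\|\tilde v'\|$ are $O(\eta^2)$.

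Hence $\Delta z/z$ and $\Delta\lambda/\lambda$ have 4-norm $O(\eta)$, and the new point is interior. Its products are $w'+\Delta z\Delta\lambda$, and $\|\Delta z\Delta\lambda/w'\|=O(\eta^2)\le\eta$. ∎

**Lemma 3.3.** *Parametrize the targets of a stage by the logarithm $t$ of the varying parameter. Then*
$$\int\Big\|\frac{d}{dt}\ln z(w)\Big\|_3^3\,dt\le27n.$$

*Proof.* After replacing $x$ by $-x$ if necessary and rescaling $f$, we may assume that $\nu=\exp t\in[1,2]$ varies and $\bar\nu\in[1,2]$ is fixed. Differentiating $Qx+c=\nu e/p-\bar\nu e/\bar p$ gives
$$H\dot x=\nu e/p,\qquad H=Q+\mathrm{diag}(\nu/p_i^2)+D,\qquad D=\mathrm{diag}(\bar\nu/\bar p_i^2). \tag{3.3}$$
Since $H$ is a Stieltjes matrix, $\dot x\ge0$. Put $r=\dot x/p$ and $\bar r=\dot x/\bar p$. In the one-sided case $D=0$ and $\bar r=0$.

The energy $E=\dot x^TH\dot x=\nu\sum r_i$ is at least $\nu\sum r_i^2$. By the Cauchy–Schwarz inequality, $\sum r_i\le n$, so $0\le E\le2n$. Differentiating $E=(\nu e/p)^TH^{-1}(\nu e/p)$ gives
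$$\dot E=\nu\sum_i(2r_i-3r_i^2+2r_i^3)-\dot x^T\dot D\dot x,\qquad \dot x^T\dot D\dot x=2\bar\nu\sum_i\bar r_i^3.$$
For $r_i\ge0$ we have $2r_i-3r_i^2+2r_i^3\ge\frac78r_i^3$. With $J=\int\dot x^T\dot D\dot x\,dt$, it follows that
$$\int\|r\|_3^3\,dt\le\tfrac87(2n+J),\qquad\int\|\bar r\|_3^3\,dt\le\tfrac12J. \tag{3.4}$$

It remains to bound $J$. Let $p^0\le p^1$ be the values of $p$ at $t=0$ and $t=\ln2$. For $v\ge0$ define
$$g_i(v)=\frac4{p_i^0+v}-\frac4{3p_i^1+v},\qquad \Gamma_i(v)=\int_0^vg_i.$$
Each $g_i$ is positive and decreasing, and $0\le\Gamma_i\le4\ln(3p_i^1/p_i^0)$. For $0\le v\le p_i$,
$$\nu\frac{p_i-v}{p_i^2}\le\frac2{p_i+v}\le\frac2{p_i^0+v}\le g_i(v).$$
For $v>p_i$ the left side is negative. So (3.3) implies
$$((Q+D)\dot x)_i\le g_i(\dot x_i). \tag{3.5}$$

The second energy is
$$\Phi(t)=\min_{v\ge0}\Big\{\tfrac12v^T(Q+D(t))v-\sum_i\Gamma_i(v_i)\Big\}.$$
Since $\sum\ln(p_i^1/p_i^0)=\int\sum r_i\,dt\le n\ln2$, we have $-4n\ln6\le\Phi\le0$. The objective is strongly convex, and its minimizer $v$ satisfies $((Q+D)v)_i\ge g_i(v_i)$.

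We claim that $\dot x\le v$. Let $v^+=\max\{\dot x-v,0\}$. The sign pattern of $Q+D$, inequality (3.5) and the monotonicity of $g_i$ give
$$(v^+)^T(Q+D)v^+\le(v^+)^T(Q+D)(\dot x-v)\le\sum_iv_i^+\big(g_i(\dot x_i)-g_i(v_i)\big)\le0.$$
Hence $v^+=0$, as claimed.

The minimizer is unique, so $\Phi$ is differentiable with $\dot\Phi=\frac12v^T\dot Dv$. Since $\dot D$ is diagonal and nonnegative, $\dot\Phi\ge\frac12\dot x^T\dot D\dot x$. Therefore $J\le8n\ln6<15n$, and (3.4) completes the proof. ∎

*Proof of Theorem 3.1.* Measure length along a stage by $\|d\ln z(w)\|_4+\|d\ln w\|_4$. By Lemma 3.3, Hölder's inequality and $\|\cdot\|_4\le\|\cdot\|_3$, a stage has length at most $3n^{1/3}+n^{1/4}$. By Lemma 3.2, every iteration of a stage except the last advances by at least $\eta$. There are $O(\ln(1/\epsilon))$ stages. At termination, $\delta/\delta^0\le\frac\epsilon2\cdot\frac{1+\eta}{1-\eta}\le\epsilon$. ∎

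## 4. Dependence on the Accuracy

The spikes of Section 2 are used only once. If we may choose the Stieltjes matrix, sharp turns can be made to recur at every scale. In this section $l=0$ and $u=+\infty$, and $s(\nu)$ denotes the multiplier vector of the central point with parameter $\nu$.

**Theorem 4.1.** *For every integer $R\ge1$ there is a $C$ with the following property. For all large $n$ and all $\epsilon\in[\exp(-n^{1/3}),\frac12]$, there are a one-sided problem (1.1) and a number $\nu_*>0$ such that, for $\nu\in[\epsilon\nu_*,\nu_*]$ and $0<\nu'\le\nu$,*
$$s(\nu')\le R\,s(\nu)\quad\text{implies}\quad\ln(\nu/\nu')\le Cn^{-1/3}.$$

To apply this, consider a method that keeps $\|x^ks^k/\nu_k-e\|\le\frac14$ for nonincreasing $\nu_k$, and takes Newton steps with $\alpha_k\le1$ and $0\le\gamma_k\le2\nu_k$. **ATA** is such a method. By (3.2), $s^k$ is within a factor 2 of $s(\nu_k)$. By (1.5), $s^{k+1}\le5s^k$. The theorem with $R=20$ shows that the method needs $\Omega(n^{1/3}\ln(1/\epsilon))$ iterations to go from $\nu_*$ to $\epsilon\nu_*$.

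Since $s=\nu e/x$ on the path, the same bound holds for any method that moves down the path between central points while changing each $x_i$ by a bounded factor. The method of [9] is of this kind.

*Proof.* Put
$$K=\big\lfloor(n/(144R^2))^{1/3}\big\rfloor,\quad b=(6RK)^2,\quad h=(\ln16)/K,\quad T=1+\lceil\log_4(1/\epsilon)\rceil.$$
For large $n$ we have $K\ge4$, $T\le\sqrt b$ and $h\sqrt b\ge16R$. Let $t_k=4^{-k}$. The basic block has nonnegative variables $\xi_1,\dots,\xi_b,\zeta_1,\dots,\zeta_T$ and objective
$$F=\sum_{i=1}^b\Big[\tfrac12\xi_i^2+\sum_{k=1}^T2^k\big(\tfrac12(\zeta_k-\xi_i)^2+t_k\zeta_k\big)\Big].$$
Its Hessian is a Stieltjes matrix. At the central point with parameter $\nu$, all $\xi_i$ have a common value $\xi$ by symmetry. The multiplier of $\zeta_k$ is
$$\sigma_k=b2^k(\zeta_k-\xi+t_k).$$

Let $d_k=\min\{\zeta_k,\zeta_k-\xi+t_k\}>0$ and
$$\Lambda(\xi)=\xi\Big(\xi+\sum_k2^k\min\{\xi,t_k\}\Big).$$
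The centrality equations become
$$d_k(d_k+|\xi-t_k|)=\frac{\nu}{b2^k},\qquad \nu=\Lambda(\xi)-\xi\sum_k2^kd_k. \tag{4.1}$$

If $|\xi-t_k|\ge\xi/2$, then $\xi2^kd_k\le2\nu/b$. At most one index $k$ violates this condition. For that index $\Lambda(\xi)\ge2^k\xi^2/2$, so $\xi2^kd_k\le\sqrt{2\Lambda(\xi)\nu/b}$. Since $T\le\sqrt b$, we obtain $(1-4/\sqrt b)\Lambda(\xi)\le\nu\le\Lambda(\xi)$. Therefore
$$\nu\le\Lambda(\xi)\le\nu\exp(h/2). \tag{4.2}$$

The function $\Lambda(\xi)/\xi$ is increasing, and $\Lambda(\xi)/\xi^2$ is nonincreasing. So the numbers $\Lambda_k=\Lambda(t_k)$ satisfy $4\le\Lambda_k/\Lambda_{k+1}\le16$. Summing two geometric series gives $\Lambda_k\le3\cdot8^{-k}$. We estimate $\sigma_k$ on the two sides of $\Lambda_k$.

- If $\Lambda_k\le\nu\le2\Lambda_k$, then $\xi\ge t_k$ by (4.2). By (4.1), $\sigma_k=b2^kd_k\le\sqrt{b2^k\nu}\le\sqrt{6b}\,2^{-k}$.
- If $\nu\le\exp(-h)\Lambda_k$, then $\xi\le\exp(-h/4)t_k$ by (4.2). Hence $\sigma_k\ge b2^k(t_k-\xi)\ge bh2^{-k}/5$.

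The ratio of the second bound to the first is $h\sqrt b/(5\sqrt6)>R$.

Now take $K+1$ independent blocks with objectives $\exp(-jh)F$, $0\le j\le K$. They use $(K+1)(b+T)\le n$ variables. Add independent variables with objective $x_i^2/2$ to make the total $n$. At parameter $\nu$, block $j$ is the basic block at parameter $\nu\exp(jh)$, with its multipliers scaled by a constant.

Let $\nu_*=\Lambda_1$, so that $\Lambda_T\le\epsilon\nu_*$. Given $\nu\in[\epsilon\nu_*,\nu_*]$, choose $k$ with $\Lambda_k/16\le\nu\le\Lambda_k$. Then choose $j\le K$ with
$$\Lambda_k\le\nu\exp(jh)\le\exp(h)\Lambda_k\le2\Lambda_k.$$
For any $\nu'\le\exp(-2h)\nu$, the multiplier of $\zeta_k$ in block $j$ is more than $R$ times as large at $\nu'$ as at $\nu$. Thus $s(\nu')\le Rs(\nu)$ forces $\ln(\nu/\nu')<2h=O(n^{-1/3})$. ∎

## 5. Remarks

For Stieltjes matrices, the factor $\sqrt n$ in the iteration bound of [6] can be lowered to $n^{1/3}$ by a suitable choice of targets, and admissible runs cannot lower it further. For the five-point matrix itself our bounds differ by a factor $(\ln n)^{1/3}$. We have not optimized the constants.

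Translating $x$ changes $c$, $l$ and $u$ but not the slacks or the Newton steps. So the example of Section 2 can be given the constant load used in [6], and it then differs from their obstacle problems only in the obstacles. Ours depend on the mesh and have spikes one node wide. The theorem says nothing about a fixed smooth obstacle.

Theorem 2.1 concerns runs from a central point, and not from the particular initial point of **PRA**. It does not cover infeasible iterates, higher-order corrections, or steps longer than one with a target above $1-\theta$. It is also a bound on these iterations rather than on the problem. The one-sided problem for a graph Laplacian can be solved in nearly linear time by other means [1]; for parallel algorithms for the related scaling problem, see [5].

Finally, Theorem 3.1 uses two barrier parameters. We do not know whether the ordinary central path of a problem with two obstacles can always be followed in $O(n^{1/3}\ln(1/\epsilon))$ iterations.
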